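\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Optimizing a Gaussian smoothing to high accuracy\\ costs as much as computing its gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the Gaussian smoothing $\phi$ of a black-box function on $\R^n$ that is the sum of a bounded, possibly discontinuous term and a Lipschitz term. This is the objective of evolution strategies in reinforcement learning. With unit sampling radius, estimating $\nabla\phi$ to accuracy $\eps$ takes $O(n/\eps^2)$ evaluations, and a descent method with initial gap $\Delta$ may travel a distance $\Delta/\eps$. It is natural to hope that cheap, inaccurate gradients avoid the product of these two costs. We prove that at high accuracy they do not, and neither does any other use of function values. For an absolute constant $c>0$ and $\exp(-n^c)\le\eps\le n^{-3/2}$, finding a point with $\|\nabla\phi\|\le\eps$ takes $n\Delta/\eps^3$ evaluations in the worst case, up to logarithmic factors, for gaps from nearly $\eps$ up to the size of the bounded term. The lower bound holds for all adaptive randomized methods. It exceeds, by a factor of $\sqrt n$, the cost of Goldstein stationarity at the same sampling scale.
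\end{abstract}

\section{Introduction}

We study problems of the form
\begin{align}\label{eq:prob}
\min_{x\in\R^n}\ \phi(x)=\E_{u\sim\mathcal N(0,I)}[f(x+\sigma u)],
\end{align}
where the radius $\sigma>0$ is given and $f$ is a black box that may be nonsmooth, discontinuous and noisy. Only values of $f$ are available, and the goal is a point with $\|\nabla\phi(x)\|\le\eps$. The problem underlies random gradient-free methods \cite{NS} and their use in policy optimization \cite{ES}. In this section we take $\sigma=1$ and write $\Delta$ for the initial optimality gap.

Berahas, Cao, Choromanski and Scheinberg \cite{BCCS} compare gradient approximations by the number of evaluations that they need to satisfy the norm condition
\begin{align}\label{eq:norm}
\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|.
\end{align}
All of their sample sizes are at least $n$. For \eqref{eq:prob}, averaging along Gaussian directions gives \eqref{eq:norm} with $O(n/\eps^2)$ evaluations when $\|\nabla\phi(x)\|\ge\eps$. Their analysis shows that accurate gradients are sufficient for convergence. It leaves open whether their cost has to be paid. In practice, evolution strategies are run with far fewer than $n$ directions per iteration \cite{ES,Liang}.

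There is also a theoretical reason for doubt. For Lipschitz functions smoothed over a ball of radius $\delta$, stationary points of the smoothing can be found with $O(n^{3/2}\delta^{-1}\eps^{-4})$ evaluations \cite{LZJ}, or $O(n^{3/2}\delta^{-1}\eps^{-3})$ with variance reduction \cite{CXL}. The scale of \eqref{eq:prob} is $\delta=\sqrt n$, where the second bound reads $n/\eps^3$. Kornowski and Shamir \cite{KS}, building on \cite{CMO}, saved a factor of $\sqrt n$ with one direction per iteration. Their guarantee is Goldstein stationarity: some convex combination of gradients within distance $\delta$ is small. Lower bounds of order $n\Delta\delta^{-1}\eps^{-3}$ for that criterion, with stochastic Lipschitz samples, were recently proved on balls \cite{Zhang} and, for a range of gaps, on $\R^n$ \cite{XY}. At our scale they are of order $\sqrt n\Delta/\eps^3$. They do not say whether the same saving is possible for $\|\nabla\phi\|$ itself. We show that it is not.

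\paragraph{Contributions} Our results are the following.
\begin{itemize}
\item We prove that every method needs $\widetilde\Omega(n\Delta/\eps^3)$ evaluations when $\mathrm{polylog}(1/\eps)\le n\le\eps^{-2/3}$ (Theorem~\ref{thm:lower}). This covers Gaussian, orthogonal and coordinate directions, interpolation and regression models, and any reuse of samples.
\item We verify that a standard variance reduced method uses $O(n\Delta/\eps^3)$ evaluations, even for discontinuous $f$ (Theorem~\ref{thm:upper}). The optimal cost is therefore that of meeting \eqref{eq:norm} once per sampling radius traveled.
\item We deduce that the complexity is $\widetilde\Theta(n/\eps^3)$ for bounded rewards, when the output may not be much worse than the starting point (Corollary~\ref{cor:bounded}).
\end{itemize}

Lower bounds for stationarity usually hide a chain of directions that must be found one after another \cite{CDHS,ACDFSW}. In \cite{XY} each link also carries an estimation problem, and a gate conceals the next link until that problem is solved. Smoothing undermines such gates. Two Gaussians whose centers are $O(1)$ apart overlap, so a method can see through the next gate with only a faint correlation with the hidden direction. Our remedy is to use different objects for the hidden gradient and for the key to the gate. The gradient carries parity shares of a short key, and a crude estimate of it reveals almost nothing about the key. A fixed, known part of the objective recombines the shares, so that descent on $\phi$ still passes the gate.

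Several ingredients are classical. Parity sharing against noisy measurements is due to Chari et al.\ \cite{CJRR}. Circuits with geometrically weighted gates, used in alternation, appear in the theory of local search \cite{Krentel}. Long hidden paths with a backward slope around them go back to \cite{Aldous,Vavasis}.

\paragraph{Organization} Section~\ref{sec:upper} states the assumptions and proves the upper bound. Section~\ref{sec:lower} constructs the hard objectives and proves the lower bound. Section~\ref{sec:final} discusses what remains open.

\section{Convergence Analysis}\label{sec:upper}

We work under two assumptions.

\begin{assum}\label{as:f}\textbf{(Bounded and Lipschitz Parts of $f$)}
The function $f$ is Borel, and $f=\psi+e$, where $\psi$ is $(B/\sigma)$-Lipschitz and $|e(x)|\le B$ for all $x\in\R^n$.
\end{assum}

\begin{assum}\label{as:gap}\textbf{(Initial Gap)}
The starting point satisfies $\phi(x_0)-\inf\phi\le\Delta$.
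\end{assum}

Replacing $f$ by $f(x_0+\sigma\,\cdot)/B$, we assume from now on that $x_0=0$ and $\sigma=B=1$. In the original units, $n\Delta/\eps^3$ becomes $nB^2\Delta/(\sigma\eps)^3$. A \emph{method with $N$ evaluations} queries $f$ at $N$ points of $\R^n$ and returns a point $\hat x$. Each of these points is an arbitrary measurable function of the previous answers and of a random seed. All constants in $O(\cdot)$ are absolute.

Let $u,u'$ be independent standard Gaussian vectors and let $D=f(x+u)-f(x+u')$. Differentiating the Gaussian density gives
\begin{align}\label{eq:est}
\nabla\phi(x)=\E[Du],\qquad \nabla^2\phi(x)d=\E\big[D\big((u^Td)u-d\big)\big].
\end{align}
Gaussian concentration for $\psi$ gives $\E D^4=O(1)$. By the Cauchy--Schwarz inequality, there is an absolute $C_0\ge1$ such that the two estimators in \eqref{eq:est} have second moments at most $C_0n$ and $C_0n\|d\|^2$, and $\|\nabla^2\phi(x)\|\le C_0$.

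We use the recursive estimator of \cite{SPIDER} in the Hessian-vector form of \cite{ACDFSS}. For $\alpha\in(0,1]$, let
\begin{align}\label{eq:iter}
x_{k+1}=x_k-\alpha g_k/\|g_k\|,
\end{align}
with no move if $g_k=0$. When $\lceil1/\alpha\rceil$ divides $k$, $g_k$ is the average of $\lceil n/\alpha^2\rceil$ independent copies of the first estimator at $x_k$. Otherwise $g_k-g_{k-1}$ is the average of $\lceil n/\alpha\rceil$ independent copies of the second, with $d=x_k-x_{k-1}$, each taken at a uniformly random point between $x_{k-1}$ and $x_k$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:f} and \ref{as:gap} hold and $0<\eps\le\min\{1,\Delta\}$. With $\alpha$ a suitable multiple of $\eps$, and $O(n\Delta/\eps^3)$ evaluations, a uniformly random iterate $\hat x$ of \eqref{eq:iter} satisfies
\[
\|\nabla\phi(\hat x)\|\le\eps\quad\text{and}\quad\phi(\hat x)\le\phi(x_0)+\Delta/10
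\]
with probability at least $4/5$.
\end{theorem}

\begin{proof}
Between restarts, $g_k-\nabla\phi(x_k)$ is a martingale. Hence
$\E\|g_k-\nabla\phi(x_k)\|^2\le C_0\alpha^2+\alpha^{-1}C_0\alpha^3=2C_0\alpha^2$.
By the Hessian bound,
\[
\phi(x_{k+1})\le\phi(x_k)-\alpha\|\nabla\phi(x_k)\|+Z_k,\qquad
Z_k=2\alpha\|g_k-\nabla\phi(x_k)\|+\tfrac12C_0\alpha^2,
\]
and $\E Z_k\le4C_0\alpha^2$. Take $\alpha=\eps/(16000C_0)$ and $\bar k=\lceil20\Delta/(\alpha\eps)\rceil$ iterations. Then $\E\sum_{k<\bar k}Z_k\le\Delta/100$, so the sum is at most $\Delta/10$ with probability at least $0.9$. On this event every iterate satisfies the second claim, and the average of $\|\nabla\phi(x_k)\|$ over $k<\bar k$ is at most $0.055\eps$. Markov's inequality gives the first claim. The number of evaluations is $O(n/\alpha^2+\bar kn/\alpha)=O(n\Delta/\eps^3)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove the main result. We have not tried to reduce the powers of the logarithm.

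\begin{theorem}\label{thm:lower}
There is an absolute $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, let $\ell$ be the smallest power of two with $\ell\ge6\log_2(1/\eps)$, and suppose that
\[
\ell^8\le n\le\eps^{-2/3},\qquad 4\ell^{13}\eps\le\Delta\le1,\qquad N\le\frac{n\Delta}{\ell^{40}\eps^3}.
\]
For every method with $N$ evaluations there is a function $f$ satisfying Assumptions \ref{as:f} and \ref{as:gap} such that $\Prob\{\|\nabla\phi(\hat x)\|\le\eps\}\le\eps$.
\end{theorem}

Throughout, $\eps$ is sufficiently small. Thus $\ell$ exceeds any absolute constant, any fixed power of $\ell$ is less than $\eps^{-1/10}$, and $1/\eps\le2^{\ell/6}$. We set
\begin{align}\label{eq:param}
m=\lfloor n/\ell^7\rfloor,\qquad \lambda=6\ell^8\eps,\qquad
T=\Big\lfloor\frac{\Delta}{\ell^{13}\eps}\Big\rfloor,\qquad Q=\Big\lceil\frac{n}{\ell^{26}\eps^2}\Big\rceil.
\end{align}
The objective will have $T$ stages, and all but the first will cost $Q$ evaluations. Note that $m\ge\ell$ and $T\ge4$.

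Write $\Sm g(x)=\E g(x+u)$, and let $\Phi$ be the standard normal distribution function. A superscript $\circ$ marks a function before smoothing, so that $g=\Sm g^\circ$. A product of functions of disjoint sets of variables is smoothed factor by factor. Also, since $\nabla\Sm g(x)=\E[g(x+u)u]$,
\begin{align}\label{eq:bessel}
\|\nabla\Sm g(x)\|\le\big(\E\, g(x+u)^2\big)^{1/2}.
\end{align}

\subsection{A Potential That Decodes a Key}

We need four functions of one variable. Let $p^\circ(y)=\sqrt2\int_0^ye^{-\tau^2/2}d\tau$. Let $W^\circ$ have derivative $6p^\circ+12(p^\circ)''$, with the additive constant chosen so that $W(0)=0$. Both are Lipschitz, $|p^\circ|\le2$, and
\[
p(y)=\int_0^ye^{-\tau^2/4}d\tau,\qquad W'(y)=6p(y)+12p''(y)=3\int_0^y\tau^2p'(\tau)\,d\tau .
\]
Since $|p(\tau)|\le|\tau|$ and $0<p'\le1$, we have
\begin{align}\label{eq:W}
|W'|\ge|p|^3,\qquad W\ge p^4/4,\qquad W'(y)=p(y)^3+O(|y|^5)\ \text{ for }|y|\le1.
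\end{align}
Let $s^\circ(z)$ be the projection of $z/\ell$ onto $[-1,1]$, and let $V^\circ(z)=\max\{|z|/\ell-1,0\}$.

Take $\ell$ groups of $m$ complete binary trees, each tree having $\ell$ leaves. A \emph{block} consists of one variable $y_v$ for each node $v$, together with a vector $z\in\R^\ell$. A node at height $a$ has weight $w_v=64^{-a}$, so leaves have weight $1$ and roots have weight $\ell^{-6}$. The children of an internal node $v$ are denoted by $v'$ and $v''$. With $\beta=\ell^{-6}/64$, define
\begin{gather*}
q_v=\sqrt m\,p(y_v),\qquad h_r=\frac1m\sum_{v\text{ a root in group }r}q_v,\\
K(y,z)=m\sum_vw_vW(y_v)-\frac1m\sum_{v\text{ internal}}w_v\,q_vq_{v'}q_{v''}+\beta\sum_{r=1}^\ell\big[V(z_r)-s(z_r)h_r\big].
\end{gather*}
For an assignment $b$ of signs to the leaves, let
\[
H_b(y)=\frac1m\sum_{v\text{ a leaf}}b_vq_v .
\]
The same formulas with $p^\circ,W^\circ,s^\circ,V^\circ$ define $K^\circ$ and $H_b^\circ$, whose smoothings are $K$ and $H_b$. We say that $b$ \emph{encodes the key} $\kappa\in\{\pm1\}^\ell$ if, for each $r$, the signs in every tree of group $r$ have product $\kappa_r$.

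The function $K$ does not depend on $b$. The next lemma shows that it turns a force $H_b$ on the leaves into a force that moves $z$ to the orthant of $\kappa$.

\begin{lem}\label{lem:decode}
Let $b$ encode $\kappa$, let $c\in[0,2]$, and suppose that $\|\nabla_y(K-cH_b)(y,z)\|\le\ell^{-8}$. Then, at $(y,z)$:
\begin{itemize}
\item[(i)] $|H_b|\le3\ell^2$, and $|\partial_{z_r}K|\le1$ for all $r$;
\item[(ii)] if $c\ge1/4$ and $\kappa_rz_r\le\ell/2$, then $\kappa_r\partial_{z_r}K<-\ell^{-8}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F_v=cb_v$ at a leaf and $F_v=q_{v'}q_{v''}$ at an internal node. Let $G_v=s(z_r)$ at a root in group $r$. At any other node, let $G_v$ be the product of the values of $q$ at the parent and at the sibling of $v$. Then
\[
\partial_{y_v}(K-cH_b)=\frac{w_v}{\sqrt m}\rho_v,\qquad
\rho_v=m^{3/2}W'(y_v)-p'(y_v)\Big(F_v+\frac{G_v}{64}\Big).
\]
For each tree, let $\rho$ and $M$ be the largest values of $|\rho_v|$ and $|q_v|$ on it. Since $w_v\ge\ell^{-6}$,
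\begin{align}\label{eq:resid}
\frac1m\sum_{\text{trees}}\rho^2\le\ell^{-4}.
\end{align}
If $M\ge2$, then $|F_v|,|G_v|\le M^2$ on the tree. At a node with $|q_v|=M$, \eqref{eq:W} then gives $M^3\le\rho+\frac{65}{64}M^2\le\rho+\frac34M^3$, so $M\le M^3/4\le\rho$. In all cases, therefore, $M\le\max\{2,\rho\}$. By \eqref{eq:resid}, the average of $M$ over a group is at most $3$. This gives $|H_b|\le3\ell^2$ and $|h_r|\le3$. Since $\partial_{z_r}K=\beta[V'(z_r)-h_rs'(z_r)]$, part (i) follows.

Now let $c\ge1/4$, and consider a tree of group $r$ with $\rho\le1/32$. On it $M\le2$, so $y_v=O(m^{-1/2})$, $p'(y_v)=1+O(1/m)$ and $|F_v|,|G_v|\le4$. By \eqref{eq:W},
\[
|q_v^3-F_v|\le\frac1{32}+\frac4{64}+O(1/m)\le\frac18 .
\]
Extend $b$ to internal nodes by $b_v=b_{v'}b_{v''}$. Whenever $b_vF_v\ge1/4$, the last display gives $b_vq_v\ge1/2$. The hypothesis holds at the leaves, and it holds at an internal node once the conclusion holds at both children. Hence $\kappa_rq_v\ge1/2$ at the root. At the root of a tree with $\rho>1/32$ we have $\kappa_rq_v\ge-\max\{2,\rho\}\ge1/2-O(\rho^2)$. By \eqref{eq:resid}, $\kappa_rh_r\ge1/2-O(\ell^{-4})\ge1/4$.

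By symmetry, assume $\kappa_r=1$. The derivative of $V^\circ-h_rs^\circ$ is at most $-1/(4\ell)$ to the left of $\ell$, and equals $1/\ell$ to the right. Its smoothing at $z_r\le\ell/2$ is thus at most $-1/(5\ell)$. Finally, $\beta/(5\ell)=\ell^{-7}/320>\ell^{-8}$.
\end{proof}

\subsection{A Chain of Keys}

The variables are a scalar $t$ and four blocks, numbered modulo $4$. They occupy at most $9m\ell^2\le n$ coordinates, and the functions in this subsection ignore the others. For $j=0,\dots,T$, let $b^j$ encode a key $\kappa^j$. On block $j \bmod 4$ define
\[
H_j^\circ=H^\circ_{b^j}(y),\qquad \chi_j^\circ=\mathbf 1\{\sign z=\kappa^j\},\qquad\text{so that}\quad\chi_j=\prod_{r=1}^\ell\Phi(\kappa^j_rz_r).
\]
Here $\sign 0=1$. We use two staggered partitions of the $t$-axis,
\[
I_j=[j\ell,(j+1)\ell)\quad(0\le j\le T),\qquad J_j=[(j-\tfrac12)\ell,(j+\tfrac12)\ell)\quad(1\le j\le T),
\]
except that the first interval of each partition is extended to $-\infty$ and the last to $+\infty$. We put $J_0=J_{T+1}=\emptyset$. Let $A^\circ(t)$ be $2\ell^3$ times the projection of $t$ onto $[0,(T+1)\ell]$, and let
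\[
a_j^\circ=A^\circ\mathbf 1_{I_j},\qquad\omega_j^\circ=\mathbf 1_{J_j},\qquad\Gamma_1^\circ=1,\qquad\Gamma_j^\circ=\chi_{j-1}^\circ+\chi_j^\circ\quad(j\ge2).
\]
Define $\Psi^\circ=P^\circ-R^\circ$, where the known part and the hidden part are
\begin{align}
P^\circ&=\ell^3|t|+\sum_{\text{four blocks}}K^\circ,\nonumber\\
R^\circ&=\sum_{j=0}^Ta_j^\circ(t)\chi_j^\circ+\sum_{j=1}^T\omega_j^\circ(t)\,\Gamma_j^\circ\,\big(6\ell^2+H_{j-1}^\circ+H_j^\circ\big).\label{eq:R}
\end{align}
The smoothing $R$ is given by \eqref{eq:R} with every $\circ$ removed. The first sum makes $\Psi$ decrease in $t$ at points that hold the current key. Elsewhere the slope leads back to the start. The second sum lets either of two consecutive keys supply the force that writes both.

We say that a point \emph{opens gate $j$} if $t\in J_j\cup J_{j+1}$ and $\chi_j^\circ=1$. A point opens at most two gates. Every term of $R^\circ$ with a factor $\chi_j^\circ$ vanishes at points that do not open gate $j$.

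\begin{lem}\label{lem:size}
The function $\lambda P^\circ$ is $(1/\ell)$-Lipschitz. At every point, the absolute values of the terms of $\lambda R^\circ$ sum to at most $1/4$, for arbitrary leaf signs. Moreover, $P$ and $\Psi$ are at most $\ell^3+1$ at the origin and at least $-O(T\ell^4)$ everywhere.
\end{lem}

\begin{proof}
Each partial derivative of $K^\circ$ is $O(m)$, so the Lipschitz constant of $P^\circ$ is $\ell^3+O(m^{3/2}\ell)$. As $\eps n^{3/2}\le1$, we have $\lambda m^{3/2}\ell\le6\ell^{-3/2}$, which gives the first claim.

At each point, at most one term of each sum in \eqref{eq:R} is nonzero. These are $O(T\ell^4)$ and $O(\ell^2\sqrt m)$. After multiplication by $\lambda$ they are $O(1/\ell)$ and $O(\ell^{10}\eps^{2/3})$, which gives the second claim.

At the origin all $q_v$ vanish, so $R(0)\ge0$ and $P(0)\le\ell^3+1$. For the lower bounds, note that $\sum_j\omega_j\Gamma_j\le2$, so each leaf value $q_v$ has a coefficient of size at most $2/m$ in $R$. Each node occurs in at most two cubic terms of $K$, with weights at most $w_v$. By \eqref{eq:W} and the inequality of arithmetic and geometric means, both $P$ and $\Psi$ are at least
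\[
\frac1m\sum_vw_v\Big(\frac{q_v^4}4-|q_v|^3-2|q_v|\Big)-12\ell^2-2\ell^4(T+1).
\]
The sum runs over at most $8m\ell^2$ nodes, and its terms are bounded below by an absolute constant.
\end{proof}

\begin{lem}\label{lem:stat}
Every $x\in\R^n$ with $\|\nabla\Psi(x)\|\le\ell^{-8}/2$ opens gate $T$.
\end{lem}

\begin{proof}
Let $j$ be such that $t\in J_j$. In \eqref{eq:R}, keep the terms $j-1,j$ of the first sum and those of the terms $j-1,j,j+1$ of the second sum that exist. The discarded part is bounded by $1/\eps$ and vanishes whenever the first coordinate is within $\ell/2$ of $t$. By \eqref{eq:bessel}, the gradient of its smoothing at $x$ has norm at most $2\eps^{-1}e^{-\ell^2/16}$. The remaining function $\tilde\Psi$ therefore satisfies $\|\nabla\tilde\Psi(x)\|\le\ell^{-8}$.

Only indices $i\in\{j-2,\dots,j+1\}$ occur in $\tilde\Psi$, and they belong to different blocks. On the block of $i$ we have $\nabla_y\tilde\Psi=\nabla_y(K-c_iH_i)$, where $c_i\in[0,2]$ is the sum of the retained coefficients among $\omega_i\Gamma_i$ and $\omega_{i+1}\Gamma_{i+1}$. By Lemma~\ref{lem:decode}(i), each retained factor $6\ell^2+H_{i-1}+H_i$ lies in $[0,12\ell^2]$. Two consequences follow. For $i\in\{j-1,j\}$, on the block of $i$,
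\begin{align}\label{eq:dz}
\partial_{z_r}\tilde\Psi=\partial_{z_r}K-d_i\,\partial_{z_r}\chi_i\quad\text{for some }d_i\ge a_i(t)\ge0.
\end{align}
Also, since $|\omega_i'|\le1$,
\begin{align}\label{eq:dt}
\partial_t\tilde\Psi=\ell^3(2\Phi(t)-1)-a_{j-1}'\chi_{j-1}-a_j'\chi_j+O(\ell^2).
\end{align}

Suppose first that $\Gamma_j<2/3$. Then $j\ge2$, so $t\ge\ell$. For $i\in\{j-1,j\}$ we have $\chi_i<2/3$, so $1-\Phi(\kappa^i_rz_r)\ge1/(3\ell)$ for some $r$. The elementary bound $\Phi(1-\Phi)\le2\Phi'$ gives $|\partial_{z_r}\chi_i|\ge\chi_i/(6\ell)$. By \eqref{eq:dz} and Lemma~\ref{lem:decode}(i), $a_i\chi_i\le12\ell$. Splitting $a_i'(t)=\E[a_i^\circ(t+u)u]$ at $|u|=\ell$ gives $|a_i'|\le\ell a_i+1$. Hence $a_i'\chi_i=O(\ell^2)$, and \eqref{eq:dt} yields $\partial_t\tilde\Psi\ge\ell^3/2$. This is a contradiction.

Thus $\Gamma_j\ge2/3$. Since $\omega_j\ge3/8$ on $J_j$, both $c_{j-1}$ and $c_j$ are at least $1/4$. Because $\kappa_r^i\partial_{z_r}\chi_i\ge0$, \eqref{eq:dz} and Lemma~\ref{lem:decode}(ii) force
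\begin{align}\label{eq:deep}
\kappa^i_rz_r>\ell/2\quad\text{on the block of $i$, for all $r$ and }i\in\{j-1,j\}.
\end{align}
So $1-\chi_i\le\ell e^{-\ell^2/8}$, while $|a_i'|\le1/\eps$. Also $a'_{j-1}+a'_j=A'+O(1)$ by the tail bound of the first paragraph. The function $\ell^3|t|-A^\circ(t)$ has slope $-\ell^3$ to the left of $(T+1)\ell$ and $\ell^3$ to the right. Hence \eqref{eq:dt} becomes
\[
\partial_t\tilde\Psi=\ell^3\big(2\Phi(t-(T+1)\ell)-1\big)+O(\ell^2).
\]
It follows that $|t-(T+1)\ell|\le1$, so $j=T$. By \eqref{eq:deep}, $x$ opens gate $T$.
\end{proof}

\subsection{The Black Box}

We now draw the instance at random. Independently for each $j$, let $\kappa^j$ be uniform on $\{\pm1\}^\ell$, and let $b^j$ be uniform among the assignments that encode it. We then replace $\lambda R^\circ$ by a function with values $\pm1$ that has almost the same smoothing.

Let $\nu$ be a large integer, and enumerate the cubes of the grid of mesh $1/\nu$ as $\mathcal C_1,\mathcal C_2,\dots$. Divide $\mathcal C_i$ into at least $2^i\nu^3$ congruent cubes, called \emph{cells}. All cubes are products of intervals of the form $[a,b)$. Since $\ell/2$ is an integer, all points of a cell open the same gates. Given the $b^j$, let $\xi$ equal an independent random sign on each cell, whose mean is the average of $\lambda R^\circ$ over that cell. The black box is
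\begin{align}\label{eq:f}
f=\lambda P^\circ-\xi .
\end{align}
It is drawn once and is then a fixed function. By Lemma~\ref{lem:size}, it satisfies Assumption~\ref{as:f}.

\begin{lem}\label{lem:good}
If $\nu$ is large enough, then with probability at least $1/2$,
\begin{align}\label{eq:good}
|\phi(x)-\lambda\Psi(x)|\le\eps\quad\text{and}\quad\|\nabla\phi(x)-\lambda\nabla\Psi(x)\|\le\eps\qquad\text{for all }x\in\R^n.
\end{align}
\end{lem}

\begin{proof}
Let $\zeta=\lambda R^\circ-\xi$, so that $|\zeta|\le2$ and $\phi-\lambda\Psi=\Sm\zeta$. By Chebyshev's inequality, the average of $\zeta$ over $\mathcal C_i$ exceeds $1/\nu$ in absolute value with probability at most $2^{-i}/\nu$. With probability at least $1-1/\nu$ this happens for no $i$. In that case, compare a smooth kernel $g$ with its average on each $\mathcal C_i$. The Poincar\'e inequality in $L^1$ on cubes gives
\[
\Big|\int\zeta g\Big|\le\frac1\nu\Big(\|g\|_{L^1}+2\sum_{k=1}^n\|\partial_kg\|_{L^1}\Big).
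\]
Apply this to all translates of the Gaussian density and of its partial derivatives, and take $\nu$ large in terms of $n$ and $\eps$.
\end{proof}

\subsection{What the Evaluations Reveal}

Fix a method and treat its output as query number $N+1$. Since $P^\circ$ is known, an evaluation reveals exactly the sign $\xi$ of one cell. For $2\le j\le T$, let $E_j$ be the event that some query has all three of the following properties: it opens gate $j$; no earlier query opens a gate with index at least $j$; and fewer than $Q$ earlier queries open gate $j-1$.

\begin{lem}\label{lem:info}
For $2\le j\le T$, we have $\Prob(E_j)\le(N+1+m\ell)2^{-\ell}$.
\end{lem}

\begin{proof}
Condition on the seed of the method and on $b^i$ for all $i\ne j$. Consider a modified run, in which $\chi_i^\circ$ is replaced by $0$ in \eqref{eq:R} for every $i\ge j$, and which is stopped after the $Q$-th query that opens gate $j-1$. Generate the signs in both runs by thresholding the same uniform variables, one per cell. The two black boxes then agree on cells that open no gate with index at least $j$. On $E_j$, the modified run therefore also makes a query with $\sign z=\kappa^j$ on the block of $j$.

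Let $\pi_\kappa$ be the law of the queries of the modified run given $\kappa^j=\kappa$. We claim that, in total variation,
\begin{align}\label{eq:tv}
\mathrm{TV}(\pi_\kappa,\pi_{\kappa'})\le m\ell\,2^{-\ell}\quad\text{for all }\kappa,\kappa'.
\end{align}
Under one fixed law $\pi_{\kappa'}$, the queries display at most $N+1$ of the $2^\ell$ sign patterns. Averaging over $\kappa$ thus shows that \eqref{eq:tv} implies the lemma.

The modified run depends on $b^j$ only through the term $\omega_j^\circ\chi_{j-1}^\circ H_j^\circ$. It is therefore defined for any leaf signs $b^j$, whether or not they encode a key. Given the key, the $m\ell$ trees are independent, and each is uniform subject to its parity. By changing one parity at a time, it suffices to prove the following: when the signs in all other trees are fixed, changing the parity of one tree changes the law of the run by at most $2^{-\ell}$.

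Write $b_1,\dots,b_\ell$ for the signs in that tree. The sign of a newly queried cell has mean $\gamma_0+\sum_{v}\gamma_vb_v$, where the $\gamma$'s do not depend on $b_1,\dots,b_\ell$. We have $|\gamma_v|\le2\lambda/\sqrt m$ for $v\ge1$, and $|\gamma_0|\le1/4$ by Lemma~\ref{lem:size}. The coefficients $\gamma_1,\dots,\gamma_\ell$ vanish unless the cell opens gate $j-1$, which happens at most $Q$ times.

Put $\mu=4\ell\lambda/\sqrt m$. Given $b_1,\dots,b_\ell$, let $X_{v,k}$, for $v\le\ell$ and $k\le Q$, be independent signs with means $\mu b_v$. For the $k$-th new cell that opens gate $j-1$, answer with a random sign of mean
\[
\gamma_0+\frac1\mu\sum_{v=1}^\ell\gamma_vX_{v,k}\in[-1,1].
\]
For other new cells use the mean $\gamma_0$, and for repeated cells repeat the answer. This reproduces the law of the modified run, and it uses $b_1,\dots,b_\ell$ only through $X$.

Let $\Lambda_\pm$ be the law of one row of $X$ given $b_v=\pm1$. By \eqref{eq:param}, $Q\mu^2=O(1/\ell)$. The relative entropy between $\Lambda_+$ and $\Lambda_-$ is $Q\mu\log\frac{1+\mu}{1-\mu}=O(1/\ell)$, so Pinsker's inequality gives $\mathrm{TV}(\Lambda_+,\Lambda_-)\le1/2$. Given that the parity is $\pm1$, the law of $X$ is
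\[
\Big(\frac{\Lambda_++\Lambda_-}2\Big)^{\otimes\ell}\pm\Big(\frac{\Lambda_+-\Lambda_-}2\Big)^{\otimes\ell}.
\]
The distance between these two laws is $\mathrm{TV}(\Lambda_+,\Lambda_-)^\ell\le2^{-\ell}$. This proves \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\hat x$ opens gate $T$ and that no $E_j$ occurs. Then the first query that opens gate $T$ is preceded by at least $Q$ queries that open gate $T-1$. The first of those precedes every other query that opens a gate with index at least $T-1$, so it is preceded by at least $Q$ queries that open gate $T-2$. Continuing, each of the gates $1,\dots,T-1$ is opened by at least $Q$ of the first $N$ queries. A query opens at most two gates, so
\[
2N\ge(T-1)Q\ge\frac{n\Delta}{2\ell^{39}\eps^3},
\]
contrary to the bound on $N$. Hence, by Lemma~\ref{lem:info},
\[
\Prob\{\hat x\text{ opens gate }T\}\le T(N+1+m\ell)2^{-\ell}\le\frac1{\ell^{13}\eps}\cdot\frac3{\eps^4}\cdot\eps^6\le\frac\eps2 .
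\]
By Lemma~\ref{lem:good}, there is a realization of the instance that satisfies \eqref{eq:good} and on which $\hat x$ opens gate $T$ with probability at most $\eps$. By Lemma~\ref{lem:size}, its initial gap is at most $O(\lambda T\ell^4)+2\eps=O(\Delta/\ell)\le\Delta$, so Assumption~\ref{as:gap} holds. Finally, $\|\nabla\phi(\hat x)\|\le\eps$ implies $\|\nabla\Psi(\hat x)\|\le2\eps/\lambda<\ell^{-8}/2$. By Lemma~\ref{lem:stat}, $\hat x$ then opens gate $T$.
\end{proof}

\subsection{Bounded Rewards}

The growth of $P^\circ$ serves only to exclude distant stationary points with large values. We can dispense with it if such outputs are not accepted.

\begin{cor}\label{cor:bounded}
Let $\eps,\ell,n$ be as in Theorem~\ref{thm:lower}. For every method with $N\le n/(\ell^{40}\eps^3)$ evaluations there is a Borel function with $|f|\le4$ such that
\[
\Prob\big\{\|\nabla\phi(\hat x)\|\le\eps\ \text{ and }\ \phi(\hat x)\le\phi(x_0)+1\big\}\le\eps .
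\]
On the other hand, $O(n/\eps^3)$ evaluations suffice to make this probability at least $4/5$ for every such $f$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, applied to $f/4$ with gap $2$ and accuracy $\eps/4$.

For the lower bound, take $\Delta=1$ and replace $\psi=\lambda P^\circ$ in \eqref{eq:f} by its projection $\tilde\psi$ onto $[-3,3]$. Evaluations reveal the same information as before. So there is again a realization, satisfying \eqref{eq:good} before the replacement, on which $\hat x$ opens gate $T$ with probability at most $\eps$. Let $\tilde\phi=\Sm(\tilde\psi-\xi)$. Lemma~\ref{lem:size} and \eqref{eq:good} give $\Sm\psi\ge-1$, $\Sm\psi(0)\le1/8$ and $|\Sm\xi|\le1/4+\eps$. Gaussian concentration gives
\[
\Prob\{|\psi(x+u)-\Sm\psi(x)|\ge\tau\}\le2e^{-\tau^2\ell^2/2}.
\]
If $\Sm\psi(x)\le2$, it follows that $\E(\psi-\tilde\psi)(x+u)^2\le\eps^2$. The replacement then changes the value and the gradient at $x$ by at most $\eps$. In particular, $\tilde\phi(0)\le1/2$. If $\Sm\psi(x)>2$, then $\tilde\phi(x)\ge2-O(1/\ell)-1/4-\eps>3/2$. An accepted output therefore has $\Sm\psi(\hat x)\le2$ and $\|\nabla\Psi(\hat x)\|\le3\eps/\lambda=\ell^{-8}/2$. By Lemma~\ref{lem:stat}, it opens gate $T$.
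\end{proof}

\subsection{General Remarks}

\begin{remark}
Given unbiased gradients with second moment $G^2$, the method of \cite{CMO} reaches Goldstein stationarity with radius $\delta$ in $O(G^2\Delta\delta^{-1}\eps^{-3}+G^2\eps^{-2})$ steps. By \eqref{eq:est}, with $\delta=\sqrt n$ and $\Delta\ge\sqrt n\,\eps$, it does so for $\phi$ with $O(\sqrt n\Delta/\eps^3)$ evaluations of $f$. Theorem~\ref{thm:lower} thus separates the two criteria by a factor of $\sqrt n$, up to logarithms, for the same functions and the same oracle.
\end{remark}

\begin{remark}
The lower bound holds even if the method is given the Lipschitz part of $f$. The number of stages can be far larger than $n$, because the four blocks are reused. This is what gives linear dependence on $\Delta$ up to the size of the bounded part.
\end{remark}

\section{Final Remarks}\label{sec:final}

We have determined, up to logarithmic factors, the number of evaluations needed to find a highly accurate stationary point of a Gaussian smoothing. In this regime, no choice of directions, model or step size improves by more than logarithmic factors on paying for one accurate gradient per sampling radius.

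Three questions remain. First, the bounds match only for $\eps\le n^{-3/2}$. This threshold comes from the Lipschitz constant of $K^\circ$, and we do not claim that the linear dependence on $n$ persists at lower accuracy. Second, we have not treated gaps larger than the bounded part of $f$. Third, the proof relies on that bounded part to conceal individual leaves. For a Lipschitz $f$ with exact values, differences along single coordinates could expose them, and the complexity in that setting is not settled here.

\end{document}
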